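\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}
\newcommand{\ep}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\title[Gradient-push with indefinite quadratic costs]{Sharp stepsize for the gradient-push algorithm with indefinite quadratic costs and its application to the choice of the network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the gradient-push algorithm with constant stepsize for the problem
\[
\min_{x\in\R^d} f(x)=\frac1n\sum_{j=1}^n f_j(x),
\]
where $f$ is $\mu$-strongly convex and the $L$-smooth quadratic costs $f_j$ may be indefinite. Stepsizes of order $\mu/L^2$ are known to be safe, while the order $1/L$ has been reached for convex local costs. We ask whether a property of the network can replace local convexity. For every mixing matrix, we prove that the largest safe stepsize has order $1/L$, $\sqrt{\mu/L^3}$ or $\mu/L^2$, and that one Rayleigh quotient decides which. We also give a formula for the threshold. It is asymptotically exact on every network, and exact on vertex-transitive networks in an explicit range. With the usual out-degree weights, the middle order occurs precisely on blow-ups of directed cycles and of two families of graphs built from skew Hadamard matrices. Every Hamiltonian graph has weights giving the order $1/L$, whereas reversible weights give $\mu/L^2$ on every graph that is not complete.
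\end{abstract}

\maketitle

\section{Introduction}\label{sec-1}

Suppose that $n\ge2$ agents cooperate to solve
\begin{equation}\label{eq-1-1}
\min_{x\in\R^d} f(x)=\frac1n\sum_{j=1}^n f_j(x).
\end{equation}
Agent $j$ knows only $f_j$ and sends messages along the arcs of a directed graph $G$. The aggregate cost $f$ is strongly convex with minimizer $x_*$, but the local costs need not be convex. Such problems arise, for instance, in distributed principal component analysis by the shift-and-invert method \cite{GSS}, where the shift dominates the global covariance matrix but possibly not the local ones.

The gradient-push algorithm of Nedi\'c and Olshevsky \cite{NO} starts from $x_i(0)\in\R^d$ and $y_i(0)=1$. With a constant stepsize $\alpha>0$, it reads
\begin{equation}\label{eq-1-2}
\begin{aligned}
w_i(t+1)&=\sum_{j=1}^n W_{ij}x_j(t), & y_i(t+1)&=\sum_{j=1}^n W_{ij}y_j(t),\\
z_i(t+1)&=\frac{w_i(t+1)}{y_i(t+1)}, & x_i(t+1)&=w_i(t+1)-\alpha\nabla f_i(z_i(t+1)).
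\end{aligned}
\end{equation}

\begin{ass}
The graph $G$ is strongly connected.
\end{ass}
\begin{ass}
The matrix $W$ is nonnegative and its columns sum to one. Moreover, $W_{ij}>0$ exactly when $i=j$ or $j\to i$ is an arc of $G$.
\end{ass}

Let $\pi$ be the positive vector with $W\pi=\pi$ and $\sum_i\pi_i=1$, and set $\langle w,w'\rangle_\pi=\sum_i w_iw_i'/\pi_i$. Except in Theorems \ref{thm-2-1} and \ref{thm-2-5}, the costs are as follows.

\begin{ass}\label{ass-3}
We have $f_i(x)=\frac12x^\top A_ix+B_i^\top x$ with symmetric matrices $A_i$. For some $0<\mu\le L$ and $\ell\ge0$,
\[
-\ell I\preceq\frac{A_i}{n\pi_i}\preceq LI\quad(1\le i\le n),\qquad \frac1n\sum_{i=1}^nA_i\succeq\mu I.
\]
\end{ass}

We write $\Q(\mu,\ell,L)$ for the class of these problems in all dimensions $d$. The case $\ell=0$ is that of convex local costs, and the case $\ell=L$ requires only their smoothness. The factors $n\pi_i$ equal one if $W$ is doubly stochastic. In general they change $\ell$ and $L$ by constants depending only on $W$.

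\subsection{New results for indefinite quadratic costs}
Choi, Kim and Yun \cite{CKY} proved that \eqref{eq-1-2} converges linearly to an $O(\alpha)$-neighborhood of $x_*$ for $\alpha\le c\mu/L^2$, without assuming local convexity. Choi, Choi and Kim \cite{CCK} asked for classes of costs on which this range extends to $\alpha\le c/L$, and they showed that convex quadratic costs form such a class. Their proof replaces $y_j(t)$ by its limit $n\pi_j$ and establishes that the resulting map
\[
T_\alpha(w)_i=\sum_{j=1}^nW_{ij}\Big(w_j-\alpha\nabla f_j\Big(\frac{w_j}{n\pi_j}\Big)\Big)
\]
is a contraction. They denote the largest admissible stepsize by $\alpha_{GP}$. For quadratic costs $T_\alpha$ is affine, and we use the following precise version of that notion. Lemma \ref{lem-3-1} relates it to the iterates of \eqref{eq-1-2}.

\begin{defn}
Let $\alpha_{GP}$ be the infimum of all $\alpha>0$ for which the linear part of $T_\alpha$ has spectral radius at least one. Let $\alpha_*(\mu,\ell,L)$ be the infimum of $\alpha_{GP}$ over $\Q(\mu,\ell,L)$.
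\end{defn}

For symmetric weights, decentralized gradient descent minimizes a penalized cost. This was used in \cite{YLY} for convex local costs and in \cite{C} to bound the stepsize for nonconvex ones. The exact worst-case rates in \cite{TCX} concern gradient tracking with strongly convex local costs. For indefinite costs on a directed graph, we know of no improvement on the order $\mu/L^2$ for \eqref{eq-1-2}, nor of a proof that it is necessary. This suggests exchanging the roles of the costs and the network in the problem of \cite{CCK}.

\smallskip
\noindent\textbf{Question.} On which networks does $\alpha_{GP}\ge c/L$ hold without local convexity? What is the correct order on the other networks?
\smallskip

The answer depends on the number
\begin{equation}\label{eq-1-3}
\theta=\sup\Big\{\frac{\langle w,Ww\rangle_\pi}{\|Ww\|_\pi^2}:\ w\in\R^n,\ \sum_{i=1}^n w_i=0,\ Ww\ne0\Big\}\in[-\infty,\infty],
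\end{equation}
where $\sup\emptyset=-\infty$.

\begin{thm}\label{thm-1-2}
Define an exponent $\sigma$ as follows.
\begin{enumerate}
\item[Case 1:] If $\theta<1$, let $\sigma=0$.
\item[Case 2:] If $\theta=1$, let $\sigma=1/2$.
\item[Case 3:] If $\theta>1$, let $\sigma=1$.
\end{enumerate}
There are $c_1,c_2>0$, depending only on $W$, such that for all $0<\mu\le L$ and $0\le\ell\le L$,
\begin{equation}\label{eq-1-4}
\frac{c_1}{L}\Big(1+\frac\ell\mu\Big)^{-\sigma}\le\alpha_*(\mu,\ell,L)\le\frac{c_2}{L}\Big(1+\frac\ell\mu\Big)^{-\sigma}.
\end{equation}
If $\alpha$ is at most the left hand side, then for every problem in $\Q(\mu,\ell,L)$ each $z_i(t)$ converges, with error $O((1-\alpha\mu/2)^t)$, to a point in an $O(\alpha)$-neighborhood of $x_*$.
\end{thm}

As in \cite{CCK,CKY}, the constant in $O(\alpha)$ depends on the problem. Table \ref{tab-1} compares the case $\ell=L$ with the earlier results.

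\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Ref. & Local costs & Network & Order of the stepsize\\ \hline
\cite{CKY} & smooth & any & $\mu/L^2$ (sufficient)\\
\cite{CCK} & convex quadratic & any & $1/L$\\ \hline
Theorem \ref{thm-1-2} & indefinite quadratic & $\theta<1$ & $1/L$ (sharp)\\
Theorem \ref{thm-1-2} & indefinite quadratic & $\theta=1$ & $\mu^{1/2}/L^{3/2}$ (sharp)\\
Theorem \ref{thm-1-2} & indefinite quadratic & $\theta>1$ & $\mu/L^2$ (sharp)\\ \hline
\end{tabular}
\smallskip
\caption{Stepsizes for \eqref{eq-1-2} when $f$ is $\mu$-strongly convex.}\label{tab-1}
\end{table}

A gradient step on an indefinite cost is expansive, so the contraction argument of \cite{CCK} is not available. We instead prove an inequality for eigenvalues on the unit circle. It says roughly that, after the consensus direction is eliminated, the disagreement between agents sees curvatures between $-\ell L/\mu$ and $L$. Hessians that are rank-one perturbations of $LI$ show that the inequality is sharp. This also gives the formulas for $\alpha_*$ in Theorems \ref{thm-2-3} and \ref{thm-2-4}.

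Our inequality is a sector condition of the kind used in \cite{LRP}. The product $\ell L$ is familiar from variance reduction for sums of nonconvex functions \cite{AY}. A sufficient stepsize involving $\sqrt{\mu/L^3}$ occurs in the analysis of random reshuffling in \cite{AYS}.

\subsection{Choosing the graph and the weights}
All three cases occur on a directed cycle. If each agent keeps the fraction $\beta$ of its value and passes on the rest, then Cases 1, 2 and 3 correspond to $\beta<1/2$, $\beta=1/2$ and $\beta>1/2$ (Section \ref{sec-7}). The choices $\beta$ and $1-\beta$ give the same spectral gap and the same $\pi$. Hence the two network metrics of \cite{LHXY} do not determine $\sigma$.

The usual weights are
\begin{equation}\label{eq-1-5}
W_{ij}=1/|N[j]|\quad\text{for }i\in N[j],
\end{equation}
where $N[j]$ consists of $j$ and its out-neighbors. For these weights we can list the graphs in each case. We need three notions.
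\begin{itemize}
\item A \emph{doubly regular tournament} is a tournament on $4k+3$ vertices in which every vertex has $2k+1$ out-neighbors and any two vertices have $k$ common out-neighbors.
\item A \emph{skew Hadamard matrix} of order $D\ge2$ is a $\pm1$ matrix $S$ with $SS^\top=DI$ and $S+S^\top=2I$. Its \emph{Hadamard digraph} has the vertices $(r,\varsigma)$, with $1\le r\le D$ and $\varsigma=\pm1$, and the arcs $(r,\varsigma)\to(r',\varsigma S_{rr'})$ for $r'\neq r$.
\item A \emph{blow-up} of a graph replaces each vertex by $m\ge1$ vertices, joined to each other in both directions, and each arc by all $m^2$ arcs in the same direction.
\end{itemize}

\begin{thm}\label{thm-1-3}
Let $W$ be given by \eqref{eq-1-5}. Then $\sigma=0$ if and only if $G$ is complete. Also, $\sigma=1/2$ if and only if $G$ is a blow-up of a directed cycle of length at least three, of a doubly regular tournament, or of a Hadamard digraph. For every other graph $\sigma=1$.
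\end{thm}

A doubly regular tournament on $n$ vertices exists if and only if a skew Hadamard matrix of order $n+1$ exists \cite{RB}. Thus both of the dense families come from these matrices. Case 1 becomes much more common when the weights may be chosen.

\begin{prop}\label{prop-1-4}
If $G$ has a directed Hamiltonian cycle, then some weights on $G$ give $\sigma=0$. If $G$ is not complete and $W$ is reversible, meaning that $W_{ij}\pi_j=W_{ji}\pi_i$ for all $i,j$, then $\sigma=1$.
\end{prop}

For example, take an undirected ring with $n\ge4$ and $\ell=L$. Passing from symmetric weights to suitable asymmetric ones enlarges the safe stepsize by a factor of order $L/\mu$.

Section \ref{sec-2} states the quantitative results behind Theorem \ref{thm-1-2}, and Section \ref{sec-3} contains preliminary lemmas. We bound $\alpha_*$ from below in Section \ref{sec-4} and from above in Section \ref{sec-5}. The graphs are classified in Section \ref{sec-6}, and Section \ref{sec-7} works out examples.

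\medskip
\noindent\textbf{Notation}
\begin{itemize}
\item We set $W^\infty=\pi1_n^\top$ and let $\rho$ be the operator norm of $W-W^\infty$ for $\|\cdot\|_\pi$. Then $\rho<1$ and $y(t)-n\pi=O(\rho^t)$; see \cite[Section 2]{CKY}.
\item The Euclidean norm is $|\cdot|$. For $u,v\in(\mathbb C^d)^n$ we set $\langle u,v\rangle=\sum_i\pi_iu_i^*v_i$ and $\|v\|^2=\langle v,v\rangle$.
\item A bar denotes the mean $\bar v=\sum_i\pi_iv_i$. We identify $e\in\mathbb C^d$ with $(e,\dots,e)$ and write $\tilde v=v-\bar v$. Note that $\bar v$ and $\tilde v$ are orthogonal.
\item The matrix $P_{ij}=W_{ij}\pi_j/\pi_i$ acts on the index of the agents. The map $v\mapsto(\pi_iv_i)_i$ carries $\|\cdot\|$ to $\|\cdot\|_\pi$ and $P$ to $W$. Hence $Pe=e$, $\overline{Pv}=\bar v$ and $\|P\tilde v\|\le\rho\|\tilde v\|$.
\item We write $H_i=A_i/(n\pi_i)$, $H=\mathrm{diag}(H_1,\dots,H_n)$, $\nu=\ell/\mu$ and $\ep=\alpha L$.
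\end{itemize}

\section{Stability results}\label{sec-2}

For comparison, we first record the known result without its explicit constant.

\begin{thm}[\cite{CKY}]\label{thm-2-1}
There is $c>0$, depending only on $W$, with the following property. If every $f_i$ is $L$-smooth, $f$ is $\mu$-strongly convex and $\alpha\le c\mu/L^2$, then each $z_i(t)$ converges linearly to an $O(\alpha)$-neighborhood of $x_*$.
\end{thm}

In the variables $v_i=w_i/(n\pi_i)$, the map $T_\alpha$ becomes
\begin{equation}\label{eq-2-1}
v\mapsto P\Big(v-\alpha\Big(\frac{\nabla f_i(v_i)}{n\pi_i}\Big)_{i}\Big).
\end{equation}
Under Assumption \ref{ass-3} its linear part is
\[
M_\alpha=P(I-\alpha H),\qquad\text{where }-\ell I\preceq H_i\preceq LI\text{ and }\bar H\succeq\mu I.
\]
On vectors of mean zero we define $R=\sum_{k\ge1}P^k=P(I-P)^{-1}$. For $g\in\R^n$ with $\bar g=0$, put
\[
q(g)=\langle g,Rg\rangle,\qquad s(g)=\|Rg\|^2.
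\]
The threshold will be expressed through the function
\begin{equation}\label{eq-2-2}
\Lambda(\nu)=\max_{\bar g=0,\ \|g\|=1}\frac{(\nu-1)q(g)+\sqrt{(\nu-1)^2q(g)^2+4\nu s(g)}}{2}.
\end{equation}
We use the convention $1/0=\infty$. The first result is an explicit range of stable stepsizes.

\begin{thm}\label{thm-2-2}
If $\ell\ge4\mu$, then
\[
\alpha_*(\mu,\ell,L)\ge\min\Big\{\frac1{L\Lambda(\ell/\mu)},\ \frac1{4L},\ \frac{1-\rho}{4\ell}\Big\}.
\]
\end{thm}

The function $\Lambda$ gives the exact asymptotic constant on every network.

\begin{thm}\label{thm-2-3}
For every $W$, $\mu>0$ and $\ell\ge0$,
\[
\lim_{L\to\infty}L\,\alpha_*(\mu,\ell,L)=\min\Big\{2,\ \frac1{\Lambda(\ell/\mu)}\Big\}.
\]
\end{thm}

For $\ell=0$ the limit is $2$, which is the constant obtained in \cite{CCK}.

Call $W$ \emph{transitive} if the group of permutations $\phi$ with $W_{\phi(i)\phi(j)}=W_{ij}$ for all $i,j$ acts transitively on the agents. Every circulant matrix is transitive. For these networks no limit is needed.

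\begin{thm}\label{thm-2-4}
Let $W$ be transitive and $4\mu\le\ell\le L-2\mu$. If $\Lambda(\ell/\mu)\ge4\max\{1,\frac{\ell}{(1-\rho)L}\}$, then
\[
\alpha_*(\mu,\ell,L)=\frac1{L\Lambda(\ell/\mu)}.
\]
\end{thm}

In Cases 2 and 3 the condition on $\Lambda$ holds for all large $\ell/\mu$, by Lemma \ref{lem-3-3}.

The last result explains why we consider quadratic costs. For general smooth costs, $T_\alpha$ can have arbitrarily distant fixed points once $\alpha$ exceeds the order in Theorem \ref{thm-2-1}, unless $W$ averages exactly in one step.

\begin{thm}\label{thm-2-5}
Let $W\ne W^\infty$. There is $C>0$, depending only on $W$, such that the following holds whenever $C\mu/L^2\le\alpha\le1/L$. There are costs on $\R$ such that $f_i/(n\pi_i)$ is $L$-smooth, $f_i'(0)=0$, $f(x)=\mu x^2/2$, and the fixed points of $T_\alpha$ form an unbounded set.
\end{thm}

Theorem \ref{thm-2-2} is proved in Section \ref{sec-4}. The proofs of the other three results are completed in Section \ref{sec-5}.

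\section{Properties of $M_\alpha$ and $\Lambda$}\label{sec-3}

We start by relating the spectrum of $M_\alpha$ to the algorithm. The treatment of $y(t)$ as a decaying perturbation is taken from \cite{CCK}.

\begin{lem}\label{lem-3-1}\mbox{}
\begin{enumerate}[(a)]
\item Fix a problem and $\alpha_1<\alpha_{GP}$. There is $C>0$ such that, for $0<\alpha\le\alpha_1$, each $z_i(t)$ converges to a point within distance $C\alpha$ of $x_*$. The error is $O(r^t)$ for every $r$ larger than both $\rho$ and the spectral radius of $M_\alpha$.
\item If $1$ is an eigenvalue of $M_\alpha$, then the $B_i$ can be chosen so that \eqref{eq-1-2} is unbounded for all initial data.
\end{enumerate}
\end{lem}

\begin{proof}
Let $v_i(t)=w_i(t)/(n\pi_i)$ and $\hat B_i=B_i/(n\pi_i)$. Since $z_i(t)=(1+O(\rho^t))v_i(t)$, we have
\begin{equation}\label{eq-3-1}
v(t+1)=M_\alpha v(t)-\alpha P\hat B+O(\rho^t\|v(t)\|).
\end{equation}

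(a) Let $v^\alpha$ be the fixed point of \eqref{eq-2-1}. Choose a norm in which $M_\alpha$ has operator norm at most $r$, and let $e_t$ be the distance from $v(t)$ to $v^\alpha$. Then $e_{t+1}\le(r+C'\rho^t)e_t+C'\rho^t$. As $\sum_t\rho^t$ and $\sum_t(\rho/r)^t$ are finite, $e_t/r^t$ is bounded.

Put $\zeta=v^\alpha-x_*$ and $\xi_i=\nabla f_i(x_*)/(n\pi_i)$, so that $\bar\xi=0$. The equation $\zeta=P(\zeta-\alpha H\zeta-\alpha\xi)$ gives
\[
\bar H\bar\zeta=-\overline{H\tilde\zeta},\qquad\tilde\zeta=-\alpha R(H\zeta+\xi).
\]
Hence $\|\zeta\|\le C''\alpha(\|\zeta\|+\|\xi\|)$, and $\|\zeta\|=O(\alpha)$ as $\alpha\to0$. The continuity of $v^\alpha$ on $(0,\alpha_1]$ gives the bound on the whole interval.

(b) Take a nonzero real linear functional $\psi$ with $\psi M_\alpha=\psi$. Then $\psi P\neq0$, so we can choose $\hat B$ with $\psi P\hat B\ne0$. If $v(t)$ were bounded, \eqref{eq-3-1} would show that the increments of the bounded sequence $\psi v(t)$ have a nonzero limit. This is impossible.
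\end{proof}

For $g\in(\mathbb C^d)^n$ with $\bar g=0$, define
\[
\Phi_\ep(g)=\operatorname{Re}\langle g+\ep Rg,\ g-\nu\ep Rg\rangle.
\]

\begin{lem}\label{lem-3-2}
If $\ep\Lambda(\nu)\le1$, then $\Phi_\ep(g)\ge(1-\ep\Lambda(\nu))\|g\|^2$ for all such $g$. If $g$ is a maximizer in \eqref{eq-2-2}, then for every $\ep>0$ the number $\Phi_\ep(g)$ is a positive multiple of $1-\ep\Lambda(\nu)$.
\end{lem}

\begin{proof}
The form $\Phi_\ep$ is a sum over the real and imaginary parts of the $d$ coordinates. So we may assume $g\in\R^n$ and $\|g\|=1$. The polynomial $x^2-(\nu-1)q(g)x-\nu s(g)$ has roots $\Lambda_g\ge0\ge\Lambda_g'$, and $\Lambda_g$ is the quantity maximized in \eqref{eq-2-2}. Both claims follow from
\[
\Phi_\ep(g)=1-(\nu-1)\ep q(g)-\nu\ep^2s(g)=(1-\ep\Lambda_g)(1-\ep\Lambda_g').\qedhere
\]
\end{proof}

The next lemma is the source of the three exponents.

\begin{lem}\label{lem-3-3}\mbox{}
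\begin{enumerate}[(a)]
\item If $\theta>1$, some $g$ has $q(g)>0$ and $s(g)>0$. If $\theta=1$, some $g$ has $q(g)=0$ and $s(g)>0$. In both cases $\Lambda(\nu)\to\infty$ as $\nu\to\infty$.
\item For $\nu\ge1$, the value $\Lambda(\nu)$ is at most $1/(1-\theta)$ in Case 1, at most $\sqrt\nu\,\|R\|$ in Case 2, and at most $2\nu\|R\|$ in Case 3.
\end{enumerate}
\end{lem}

\begin{proof}
Write $g=u-Pu$ with $\bar u=0$. Then $Rg=Pu$ and $q(g)=\langle u,Pu\rangle-\|Pu\|^2$. Therefore
\begin{equation}\label{eq-3-2}
\theta-1=\sup\{q(g)/s(g):\ s(g)>0\}.
\end{equation}
Also, $s(g)=0$ implies $q(g)=0$.

(a) For $\theta>1$ the vector is given by \eqref{eq-3-2}. If $\theta=1$, then $q$ is negative semidefinite, so its zero set $N$ is a subspace. Suppose that $R$ vanishes on $N$. Then $q$ and $s$ descend to the quotient by $N$, where $q$ is negative definite. This gives $q\le-cs$ for some $c>0$, contradicting \eqref{eq-3-2}. Inserting these vectors in \eqref{eq-2-2} shows that $\Lambda(\nu)\to\infty$.

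(b) Let $\|g\|=1$ and $s=s(g)>0$; otherwise $\Lambda_g=0$. With $q=q(g)$, we have $|q|\le\sqrt s\le\|R\|$ and
\[
\Lambda_g^2=(\nu-1)q\Lambda_g+\nu s.
\]
In Case 3 we use $\Lambda_g\le(\nu-1)|q|+\sqrt{\nu s}$. In Case 2 we have $q\le0$, so $\Lambda_g^2\le\nu s$. In Case 1 we have $(1-\theta)s\le-q\le\sqrt s$, so $s\le(1-\theta)^{-2}$. If $\Lambda_g>1/(1-\theta)$, then $q\Lambda_g\le-s$. This would give $\Lambda_g^2\le s\le(1-\theta)^{-2}$, a contradiction.
\end{proof}

\section{Convergence of the gradient-push algorithm below the threshold}\label{sec-4}

In each dimension, the admissible matrices $H$ form a convex set containing $\mu I$. For $H=\mu I$ and $\ep<2$, the spectral radius of $M_\alpha$ is $|1-\alpha\mu|<1$. The spectral radius is continuous in $H$. To prove stability on the whole class at a given $\ep<2$, it therefore suffices to exclude eigenvalues of modulus one.

\begin{lem}\label{lem-4-1}
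Let $0<\ep<2$, and suppose that $M_\alpha v=\lambda v$ with $\lambda=e^{\mathrm i\varphi}$ and $\|v\|=1$. Put
\[
u=(I-\alpha H)v,\qquad g=u-Pu,\qquad\tau=\langle v,u\rangle,\qquad\eta=\alpha\ell.
\]
Then $g\ne0$, the number $\tau$ lies in $[1-\ep,1+\eta]$, and
\begin{gather}
\|\tilde v\|\le\rho\|\tilde u\|,\qquad(1-\rho^2)\|\tilde u\|^2\le\eta(2+\eta),\label{eq-4-1}\\
\Phi_\ep(g)\le(1-\cos\varphi)\Big[\big(2+(\nu-1)\ep\big)\tau-2\nu(1-\ep)|\bar v|^2\Big].\label{eq-4-2}
\end{gather}
\end{lem}

\begin{proof}
The equation $Pu=\lambda v$ gives
\[
\bar u=\lambda\bar v,\qquad g=\tilde u-P\tilde u,\qquad Rg=P\tilde u=\lambda\tilde v.
\]
If $g=0$, then $\tilde u=\tilde v=0$ and $\lambda$ is an eigenvalue of $I-\alpha\bar H$. This is impossible, because those eigenvalues lie in $[1-\ep,1-\alpha\mu]$.

The operator $I-\alpha H$ is self-adjoint with spectrum in $[1-\ep,1+\eta]$. This gives the claim on $\tau$ and the bound $\|u\|\le1+\eta$. Now \eqref{eq-4-1} follows from $\|\tilde v\|=\|P\tilde u\|$ and $\|\tilde u\|^2-\|\tilde v\|^2=\|u\|^2-\|v\|^2$.

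To prove \eqref{eq-4-2}, set $a=1-\ep$ and $b=1+\nu\ep$. Then $g+\ep Rg=\tilde u-a\lambda\tilde v$ and $g-\nu\ep Rg=\tilde u-b\lambda\tilde v$. Separating the means, we find
\[
\operatorname{Re}\langle u-a\lambda v,\,u-b\lambda v\rangle=\Phi_\ep(g)-\nu\ep^2|\bar v|^2.
\]
Since $\tau$ is real, the left hand side equals $\|u\|^2-(a+b)\tau\cos\varphi+ab$. Hence
\begin{equation}\label{eq-4-3}
\Phi_\ep(g)=\nu\ep^2|\bar v|^2+\langle u-av,\,u-bv\rangle+(a+b)\tau(1-\cos\varphi).
\end{equation}

Let $K=\alpha(LI-H)$ and $p=\langle v,Kv\rangle$. Then $u-av=Kv$ and $u-bv=Kv-(1+\nu)\ep v$. The bounds on the local Hessians give $0\preceq K\preceq(\ep+\eta)I$, so $\|Kv\|^2\le(\ep+\eta)p$. As $\eta=\nu\alpha\mu$, we obtain
\begin{equation}\label{eq-4-4}
\langle u-av,\,u-bv\rangle\le(\eta-\nu\ep)p=-\nu(\ep-\alpha\mu)p.
\end{equation}

The strong convexity of $f$ gives $\bar K\preceq(\ep-\alpha\mu)I$. For a unit vector $e\in\mathbb C^d$, the Cauchy--Schwarz inequality for the form $K$ yields
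\[
|e^*\,\overline{Kv}|^2=|\langle e,Kv\rangle|^2\le(e^*\bar Ke)\,p\le(\ep-\alpha\mu)p.
\]
Since $\overline{Kv}=(\lambda-a)\bar v$, it follows that
\begin{equation}\label{eq-4-5}
(\ep-\alpha\mu)p\ge|\lambda-a|^2|\bar v|^2=\big(\ep^2+2a(1-\cos\varphi)\big)|\bar v|^2.
\end{equation}
Substituting \eqref{eq-4-4} and \eqref{eq-4-5} in \eqref{eq-4-3} gives \eqref{eq-4-2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-2-2}]
Let $\alpha$ be smaller than the stated minimum, and suppose that $M_\alpha$ has an eigenvalue of modulus one. We have $\ep\le1/4$ and $\eta\le(1-\rho)/4$. By \eqref{eq-4-1},
\[
\|\tilde v\|^2\le\frac{\rho^2(2+\eta)}{4(1+\rho)}\le\frac9{32},
\]
so $|\bar v|^2\ge2/3$. Also $\tau\le5/4$. The bracket in \eqref{eq-4-2} is thus at most $\frac5{16}(7+\nu)-\nu$, which is negative for $\nu\ge4$. Hence $\Phi_\ep(g)\le0$. Since $g\ne0$ and $\ep\Lambda(\nu)<1$, this contradicts Lemma \ref{lem-3-2}.
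\end{proof}

\begin{proof}[Proof of the lower bound and the rate in Theorem \ref{thm-1-2}]
Suppose that
\begin{equation}\label{eq-4-6}
2\alpha L<\min\Big\{\frac1{\Lambda(2\nu+4)},\ \frac{1-\rho}{12}\Big\}.
\end{equation}
Set $H'=H-\frac\mu2I$ and $\alpha'=\alpha/(1-\alpha\mu/2)\le2\alpha$. Then
\[
M_\alpha=(1-\alpha\mu/2)\,P(I-\alpha'H').
\]
The matrix $H'$ is admissible for $\Q(\mu/2,\ell+2\mu,L)$, and $\ell+2\mu\le3L$. Applying Theorem \ref{thm-2-2} to this class, we see that $M_\alpha$ has spectral radius less than $1-\alpha\mu/2$. We also have $\rho<1-\alpha\mu/2$. By Lemma \ref{lem-3-3}(b), condition \eqref{eq-4-6} holds whenever $\alpha L\le c_1(1+\nu)^{-\sigma}$, if $c_1$ is small in terms of $W$. Lemma \ref{lem-3-1}(a) gives the assertion on $z_i(t)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm-2-3}]
Fix $0<\ep_1<\min\{2,1/\Lambda(\nu)\}$. Suppose that, along a sequence $L\to\infty$, some problem has an eigenvalue of modulus one at some $\ep\le\ep_1$. We use Lemma \ref{lem-4-1}, whose estimates do not involve $d$.

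Since $\eta\le2\ell/L\to0$, \eqref{eq-4-1} gives $\|\tilde u\|\to0$, $\|\tilde v\|\to0$ and $|\bar v|\to1$. The number
\[
\tau=\lambda|\bar v|^2+\langle\tilde v,\tilde u\rangle
\]
is real and at least $1-\ep_1>-1$. Therefore $\lambda\to1$ and $|\sin\varphi|\,|\bar v|^2\le\|\tilde u\|^2$. It follows that $1-\cos\varphi=O(\|\tilde u\|^4)$. The bracket in \eqref{eq-4-2} is bounded, and $\|g\|\ge(1-\rho)\|\tilde u\|$. With Lemma \ref{lem-3-2} we get
\[
(1-\ep_1\Lambda(\nu))(1-\rho)^2\|\tilde u\|^2\le\Phi_\ep(g)\le C\|\tilde u\|^4.
\]
This is impossible, as $\tilde u\ne0$ and $\|\tilde u\|\to0$. Hence $L\alpha_*\ge\ep_1$ for all large $L$.
\end{proof}

\section{Construction of the worst costs}\label{sec-5}

The choice $H=LI$ gives $M_{2/L}=-P$, so we always have
\begin{equation}\label{eq-5-1}
L\,\alpha_*(\mu,\ell,L)\le2.
\end{equation}
All our other upper bounds come from the eigenvalue $1$. By Lemma \ref{lem-3-1}(b), they produce problems on which the algorithm diverges from every initial point. We prescribe the eigenvector and recover the Hessians by the symmetric rank-one formula known from quasi-Newton methods.

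\begin{lem}\label{lem-5-1}
Let $\ep>0$, let $e\in\R^d$ be the first coordinate vector, and let $\gamma\in(\R^d)^n$ have mean zero. Put
\[
v=e+\ep R\gamma,\qquad\omega=v+\gamma,\qquad p_i=v_i^\top\omega_i.
\]
Suppose that all $p_i$ are positive and that
\begin{equation}\label{eq-5-2}
\frac{\gamma_i^\top\omega_i}{p_i}\le\frac\ell L\quad(1\le i\le n),\qquad Z:=I-\sum_{i=1}^n\pi_i\frac{\omega_i\omega_i^\top}{p_i}\succeq\frac\mu LI.
\end{equation}
Then $L\,\alpha_*(\mu,\ell,L)\le\ep$.
\end{lem}

\begin{proof}
Let $H_i=L(I-\omega_i\omega_i^\top/p_i)$. Then $H_i\preceq LI$, the smallest eigenvalue of $H_i$ is $-L\gamma_i^\top\omega_i/p_i$, and $\bar H=LZ$. So $H$ is admissible. Moreover $Hv=-L\gamma$. Using $P(I+R)=R$, we find for $\alpha=\ep/L$ that
\[
M_\alpha v=P\big(e+\ep(I+R)\gamma\big)=v.
\]
Finally $v\ne0$, because $\bar v=e$.
\end{proof}

In the next three proofs, $g\in\R^n$ is a unit vector of mean zero, and
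\[
h=g+\ep Rg,\qquad X=\langle g,h\rangle=1+\ep q(g),\qquad Y=\ep\langle Rg,h\rangle=\ep q(g)+\ep^2s(g).
\]
Thus $\bar h=0$ and $\Phi_\ep(g)=X-\nu Y$. Writing $g=u-Pu$ with $\bar u=0$, we have $1+2q(g)=\|u\|^2-\|Pu\|^2>0$. Hence $X>0$ for $0<\ep\le2$.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm-1-2}]
By \eqref{eq-5-1} we may assume $\theta\ge1$ and $\ell>0$. Fix $g$ as in Lemma \ref{lem-3-3}(a), and take $d=2$ and $\gamma_i=(0,\delta g_i)$. Then
\[
\omega_i=(1,\delta h_i),\qquad p_i=1+\delta^2\ep(Rg)_ih_i.
\]
As $\delta\to0$ we have, uniformly in $\ep\in(0,2]$,
\begin{gather*}
\gamma_i^\top\omega_i/p_i=O(\delta^2),\qquad Z_{11}=\delta^2Y+O(\delta^4\ep^2),\\
Z_{12}=O(\delta^3\ep),\qquad Z_{22}=1+O(\delta^2).
\end{gather*}
The estimate of $Z_{12}$ uses $\bar h=0$. Note that $Z\succeq\mathrm{diag}(Z_{11}-2Z_{12}^2,\ Z_{22}-\frac12)$ and $Y\ge\ep^2s(g)$. Hence $Z\succeq\frac12\delta^2YI$ for $\delta\le\delta_0$, where $\delta_0$ depends only on $W$.

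Choose $\delta^2=c\ell/L\le c$, with $c>0$ small in terms of $W$. Then the first condition in \eqref{eq-5-2} holds, and the second holds if
\[
c\nu\big(\ep q(g)+\ep^2s(g)\big)\ge2.
\]
This is true for $\ep=C\nu^{-\sigma}$, with $C$ depending only on $W$. We apply Lemma \ref{lem-5-1} if this $\ep$ is at most $2$, and \eqref{eq-5-1} otherwise. The result is $L\alpha_*\le\min\{2,C\nu^{-\sigma}\}$, which implies the upper bound in \eqref{eq-1-4}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm-2-3}]
By \eqref{eq-5-1} we may assume $\Lambda(\nu)>1/2$. Fix $\ep\in(1/\Lambda(\nu),2)$ and a maximizer $g$ in \eqref{eq-2-2}. Lemma \ref{lem-3-2} gives $0<X<\nu Y$. So there is $c>0$ with $cX<\ell$ and $cY>\mu$.

The vector $k_i=X-g_ih_i$ has mean zero. Take $d=2$, $\gamma_i=(\delta^2k_i,\delta g_i)$ and $\delta^2=c/L$. The first component of $\gamma$ serves to spread the negative curvature evenly over the agents. We compute
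\begin{align*}
\omega_i&=\big(1+\delta^2(k+\ep Rk)_i,\ \delta h_i\big),\\
p_i&=1+\delta^2\big(k_i+2\ep(Rk)_i+\ep(Rg)_ih_i\big)+O(\delta^4).
\end{align*}
It follows that $\gamma_i^\top\omega_i/p_i=\delta^2X+O(\delta^4)$ and
\[
Z_{11}=\delta^2Y+O(\delta^4),\qquad Z_{12}=O(\delta^3),\qquad Z_{22}=1+O(\delta^2).
\]
Thus \eqref{eq-5-2} holds for all large $L$, and $\limsup_{L\to\infty}L\alpha_*\le\ep$. Now let $\ep$ decrease to $1/\Lambda(\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-2-4}]
The lower bound is Theorem \ref{thm-2-2}. For the upper bound, let $\ep=1/\Lambda(\nu)$ and let $g$ be a maximizer in \eqref{eq-2-2}. Then $X=\nu Y>0$.

Let $\Gamma$ be the symmetry group of $W$. By transitivity $\pi$ is uniform, so $P=W$, and $R$ commutes with $\Gamma$. Take $d=1+|\Gamma|$ and
\[
\gamma_i=\Big(0,\ \delta|\Gamma|^{-1/2}(g_{\phi(i)})_{\phi\in\Gamma}\Big),\quad\text{so that}\quad\omega_i=\Big(1,\ \delta|\Gamma|^{-1/2}(h_{\phi(i)})_{\phi\in\Gamma}\Big).
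\]
As $\phi$ runs through $\Gamma$, the index $\phi(i)$ takes each value equally often. Hence $p_i=1+\delta^2Y$ and $\gamma_i^\top\omega_i=\delta^2X$ for every $i$. Choose $\delta$ with $\delta^2Y/(1+\delta^2Y)=\mu/L$. Then the first condition in \eqref{eq-5-2} is an equality.

Since $\bar h=0$, the positive semidefinite matrix $I-Z$ is block diagonal, with blocks of sizes $1$ and $|\Gamma|$. Its trace is $1+\ell/L$ and its first block is $1-\mu/L$. The second block therefore has trace $(\ell+\mu)/L\le1-\mu/L$. This proves the second condition, and Lemma \ref{lem-5-1} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-2-5}]
As $W\ne W^\infty$, there is $g\in\R^n$ with $\bar g=0$ and $Rg\ne0$. Scale it so that $|g_i|\le1/16$ and $|(Rg)_i|\le1/4$. Since $\ep\le1$, the vector $v=1-\ep Rg$ has entries in $[3/4,5/4]$. There are indices $j,k$ with $v_j-v_k=c\ep$, where $c>0$ depends only on $W$.

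Let $\vartheta:\R\to[0,1]$ be $(c\ep)^{-1}$-Lipschitz with $\vartheta(v_j)=1$ and $\vartheta(v_k)=0$. Let $\chi:\R\to[0,1]$ be $4$-Lipschitz, equal to one on $[3/4,5/4]$ and to zero outside $(1/2,2)$. Set
\[
\psi_i=\chi\cdot\Big(Lg_i-\mu v_i+\frac{\mu}{\pi_j}(1-\vartheta)\mathbf 1_{i=j}+\frac{\mu}{\pi_k}\vartheta\,\mathbf 1_{i=k}\Big).
\]
Then $\sum_i\pi_i\psi_i=0$ and $\psi_i(v_i)=Lg_i-\mu v_i$. The Lipschitz constant of $\psi_i$ is at most $L/4+C'\mu/\ep$, with $C'$ depending only on $W$. Define $f_i$ by $f_i(0)=0$ and
\[
\frac{f_i'(x)}{n\pi_i}=\mu x+\sum_{r=0}^\infty4^r\psi_i(4^{-r}x).
\]
The summands are supported in intervals with disjoint interiors, and $\mu\le\mu/\ep\le L/C$. So the right hand side is $L$-Lipschitz if $C$ is large. We have $f_i'(0)=0$ and $f(x)=\mu x^2/2$. At $x=4^rv_i$ the right hand side equals $4^rLg_i$. Since $P(v-\ep g)=v$, every $4^rv$ is a fixed point of \eqref{eq-2-1}.
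\end{proof}

\section{Classification of the graphs}\label{sec-6}

We use the following maximum principle. If the value of a function at each vertex $j$ is at most its average over $N[j]$, then the function is constant. Indeed, the set where it is maximal contains all out-neighbors of its elements, and $G$ is strongly connected.

\begin{lem}\label{lem-6-1}
Let $W$ be given by \eqref{eq-1-5}. Then $\theta\le1$ if and only if all $N[j]$ have the same size $D$ and
\begin{equation}\label{eq-6-1}
|N[j]\cap N[k]|=\frac D2\cdot(\text{the number of arcs between $j$ and $k$})\qquad(j\ne k).
\end{equation}
In that case the reversed graph has the same properties, and $\theta=1$ unless $G$ is complete. For the complete graph $\theta=-\infty$.
\end{lem}

\begin{proof}
The form $\mathcal D(w)=\|Ww\|_\pi^2-\langle w,Ww\rangle_\pi$ does not change when a multiple of $\pi$ is added to $w$. So $\theta\le1$ holds exactly when $\mathcal D\ge0$ on $\R^n$. Assume this. At the $j$th coordinate vector, $\mathcal D$ takes the value
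\[
\frac1{|N[j]|}\Big(\frac1{|N[j]|}\sum_{i\in N[j]}\frac1{\pi_i}-\frac1{\pi_j}\Big).
\]
By the maximum principle $\pi$ is uniform. Then $\mathcal D$ is positive semidefinite with zero diagonal, so it vanishes. This means that $W+W^\top=2W^\top W$, or equivalently that $2W-I$ is orthogonal. Consequently
\begin{equation}\label{eq-6-2}
W+W^\top=2W^\top W=2WW^\top.
\end{equation}
Comparing the diagonals of the first and last matrices shows that $W$ fixes the vector $(1/|N[j]|)_j$. This vector is then a multiple of $\pi$, so $|N[j]|=D$ for all $j$. As $W$ is doubly stochastic, each of its rows also has $D$ nonzero entries. The off-diagonal entries of \eqref{eq-6-2} now give \eqref{eq-6-1} for $G$ and for its reverse.

Conversely, the stated conditions make $2W-I$ orthogonal. Its transpose fixes $1_n$, so it fixes $1_n$ as well. Thus $\pi$ is uniform and $\mathcal D=0$. Every quotient in \eqref{eq-1-3} then equals one. The set in \eqref{eq-1-3} is empty exactly when $W=\frac1n1_n1_n^\top$, that is, when $G$ is complete.
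\end{proof}

The graphs reached in Step 2 below are the normally regular digraphs in which nonadjacent vertices have no common out-neighbor. They were classified by J{\o}rgensen \cite{J}, and we include an argument for completeness.

\begin{proof}[Proof of Theorem \ref{thm-1-3}]
The condition \eqref{eq-6-1} holds for a directed cycle of length at least three with $D=2$, and for a doubly regular tournament with $D=2k+2$. In a Hadamard digraph, the vertices $(r,1)$ and $(r,-1)$ are nonadjacent and their sets $N[\cdot]$ are disjoint. Any other two vertices are joined by one arc, and their sets $N[\cdot]$ share $D/2$ elements because the rows of $S$ are orthogonal. Blow-ups preserve \eqref{eq-6-1}, and none of these graphs is complete. By Lemma \ref{lem-6-1}, it remains to show that a noncomplete graph with the properties in that lemma is on the list.

\smallskip
\emph{Step 1: removing the blow-up.} By \eqref{eq-6-1}, two vertices are joined in both directions exactly when they have the same set $N[\cdot]$. The same is true in the reversed graph. This defines an equivalence relation, and between two classes there are either no arcs or all arcs in one direction. Let $m_j$ be the size of the class of $j$.

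Let $U$ be $N[j]$ with the class of $j$ removed. It is a union of classes. Any two of its vertices are adjacent, since they have the common in-neighbor $j$. Each $k\in U$ satisfies $|N[k]\cap U|=D/2$. Counting the pairs $(k,k')\in U^2$ with $k'\in N[k]$ in two ways gives
\[
|U|\,\frac D2=\frac12\Big(|U|^2+\sum_{k\in U}m_k\Big).
\]
As $D-|U|=m_j$, we get $\sum_{k\in U}m_k=|U|m_j$. So $m_j$ is the average of the $m_k$ over $N[j]$. By the maximum principle, all classes have the same size $m$. Thus $G$ is a blow-up of its quotient, which has the same properties with $D/m$ in place of $D$. We may therefore assume that no two vertices are joined in both directions.

\smallskip
\emph{Step 2: the remaining graphs.} Let $N^+(x)$ and $N^-(x)$ be the sets of out-neighbors and in-neighbors of $x$, without $x$ itself. Each has $D-1$ elements. Adjacent vertices have $D/2-1$ common out-neighbors and as many common in-neighbors. Nonadjacent vertices have neither. In particular, $D$ is even, and $N^+(x)$ induces a regular tournament, which is strongly connected.

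If $D=2$, then $G$ is a directed cycle. If $G$ is a tournament, then it is doubly regular. Otherwise $D\ge4$, and some nonadjacent vertices $x,y$ have a common neighbor $k$. After exchanging $x$ and $y$ if necessary, we have $x\to k\to y$.

We claim that any such path between nonadjacent vertices forces $N^+(x)=N^-(y)$. Let $k'\in N^+(x)\cap N^+(k)$. Then $k'$ and $y$ have the common in-neighbor $k$, so they are adjacent. Since $x$ and $y$ have no common out-neighbor, $k'\to y$. By the strong connectivity of $N^+(x)$, every vertex of $N^+(x)$ points to $y$. The two sets have equal size, and the claim follows. It also shows that $x$ determines $y$, since distinct vertices cannot share $D-1$ in-neighbors.

Each $k\in N^+(x)$ points to $y$ and to $D/2-1$ vertices of $N^+(x)$. By the uniqueness of $y$, its other $D/2-1\ge1$ out-neighbors are adjacent to $x$, and so lie in $N^-(x)$. Let $k''$ be one of them. It is adjacent to $y$ and does not belong to $N^-(y)=N^+(x)$. Hence $y\to k''\to x$, and the claim gives $N^+(y)=N^-(x)$.

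The roles of $x$ and $y$ are now symmetric, so no arc leaves the set $\{x,y\}\cup N^+(x)\cup N^-(x)$. Thus $G$ has $2D$ vertices. Every vertex has exactly one non-neighbor, and each further vertex is joined to these two in opposite directions.

Label the nonadjacent pairs as $(r,\pm1)$ for $1\le r\le D$. Put $S_{rr'}=1$ if $(r',1)\in N[(r,1)]$, and $S_{rr'}=-1$ otherwise. Then $S+S^\top=2I$, and the arcs of $G$ are $(r,\varsigma)\to(r',\varsigma S_{rr'})$ for $r'\ne r$. By \eqref{eq-6-1}, two distinct rows of $S$ agree in $D/2$ places. Hence $SS^\top=DI$, and $G$ is a Hadamard digraph.
\end{proof}

\section{Examples}\label{sec-7}

All values in this section are computed in closed form.

\subsection{The directed cycle}
Let $W=\beta I+(1-\beta)J$, where $J$ is the cyclic shift and $0<\beta<1$. The Fourier modes diagonalize $R$, with the eigenvalues
\[
\frac{2\beta-1+\mathrm i\cot(k\vartheta_n)}{2(1-\beta)},\qquad1\le k\le n-1,
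\]
where $\vartheta_n$ is the angle $180^\circ/n$. Therefore
\begin{equation}\label{eq-7-1}
q(g)=\frac{2\beta-1}{2(1-\beta)}\|g\|^2.
\end{equation}
Let $n\ge3$. By \eqref{eq-3-2}, the three cases correspond to $\beta<1/2$, $\beta=1/2$ and $\beta>1/2$.

The maximum in \eqref{eq-2-2} is attained at $g_j=\sqrt2\cos(2j\vartheta_n)$. For this $g$, the second block in the proof of Theorem \ref{thm-2-4} is a multiple of the matrix $(\cos(2(r-r')\vartheta_n))_{r,r'}$. It has two equal nonzero eigenvalues, so its norm is $(\ell+\mu)/(2L)$. Hence on the cycle that theorem holds for all $4\mu\le\ell\le L$, under the same condition on $\Lambda$.

For the usual weights $\beta=1/2$ we have $\Lambda(\nu)=\sqrt\nu\cot\vartheta_n$ and $\rho=\cos\vartheta_n$. For $\ell=L$ the condition on $\Lambda$ reads $\sqrt{L/\mu}\ge4\cot(\vartheta_n/2)/\cos\vartheta_n$, which holds when $L/\mu\ge26n^2$. In this range
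\[
\alpha_*(\mu,L,L)=\tan(\vartheta_n)\sqrt{\frac{\mu}{L^3}}.
\]
For $\beta>1/2$ the same argument gives
\[
\alpha_*(\mu,L,L)\sim\frac{2(1-\beta)}{2\beta-1}\cdot\frac{\mu}{L^2}\qquad\text{as }L/\mu\to\infty.
\]

The middle exponent is already visible for $n=3$, $d=1$ and $\beta=1/2$. In that case
\[
\det(I-M_\alpha)=\tfrac14\big(\alpha(H_1+H_2+H_3)+\alpha^3H_1H_2H_3\big),
\]
with no term in $\alpha^2$. For $H_1=-L$ and $H_2=H_3=(L+3\mu)/2$, the determinant vanishes at $\alpha^2=12\mu/(L(L+3\mu)^2)$.

\subsection{Reversible and nonreversible weights}
If $W$ is reversible, then $P$ is self-adjoint. On a unit eigenvector with eigenvalue $\lambda\ne1$, the form $\Phi_\ep$ equals $(1+\ep r)(1-\nu\ep r)$, where $r=\lambda/(1-\lambda)>-1/2$. If the second largest eigenvalue $\lambda_2$ is positive, Lemma \ref{lem-3-2} and Theorem \ref{thm-2-3} give
\[
\lim_{L\to\infty}L\,\alpha_*(\mu,\ell,L)=\min\Big\{2,\ \frac{1-\lambda_2}{\lambda_2}\cdot\frac\mu\ell\Big\}.
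\]

\begin{proof}[Proof of Proposition \ref{prop-1-4}]
Put the weights with $\beta=1/4$ on a Hamiltonian cycle. By \eqref{eq-7-1}, the form $\|Ww\|_\pi^2-\langle w,Ww\rangle_\pi$ is positive definite on the vectors with zero sum. Since $\pi$ depends continuously on $W$, this persists when we give small positive weights to the other arcs and normalize the columns. Hence $\theta<1$.

Now let $W$ be reversible, and let $i,j$ be nonadjacent agents. The vector $w$ with $w_i=1$, $w_j=-1$ and all other entries zero satisfies
\[
\langle w,Ww\rangle_\pi=\frac{W_{ii}}{\pi_i}+\frac{W_{jj}}{\pi_j}>0.
\]
Thus $0<\lambda_2<1$, and a corresponding eigenvector gives $\theta\ge1/\lambda_2>1$.
\end{proof}

\end{document}
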